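# A SHORT PROOF OF THE HALL–RACINE THEOREMS ON INFINITE ORDER LOCAL POLYNOMIAL REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hall and Racine showed that a local polynomial estimator of diverging degree estimates a very smooth regression function at nearly the parametric rate. They also showed that cross-validation tracks the squared error uniformly in bandwidth and degree. We deduce both theorems from one elementary inequality, which bounds the value of a polynomial at the origin by its kernel-weighted sum of squares over the design. No random matrix has to be approximated, and the ends of the design interval are covered by the same argument as its interior. For kernels of Gaussian type the proof gives a sharper rate.

*Key words and phrases.* Christoffel function, cross-validation, rates of convergence.

## 1. Introduction

Hall & Racine (2015) proposed choosing the degree of a local polynomial estimator, along with its bandwidth, by cross-validation. Two theorems support the proposal. Their Theorem 3.1 gives squared error of order $n^{-1+o(1)}$, with an explicit second-order term, when the degree diverges suitably. Their Theorem 3.2 shows that the cross-validation criterion approximates average squared error uniformly over a large set of bandwidths and degrees. We refer to that paper as HR, and follow the numbering of the version dated 15 December 2013, which contains both proofs.

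HR control the entire inverse of the local moment matrix through its smallest eigenvalue. This is the usual approach for fixed degree (see Gaïffas (2005) and Tsybakov (2009, section 1.6)), but it becomes laborious when the matrix grows and is nearly singular. The estimator, however, is only the value of the fitted polynomial at the origin. It is therefore enough to show that a polynomial $q$ with $q(0)=1$ cannot have a very small weighted sum of squares. We do this by placing beneath $|q|$, on one side of the origin, an even polynomial whose coefficients have absolute sum 1. The size and variation of this minorant are bounded whatever the degree, so a Riemann sum completes the argument.

The least sum of squares subject to $q(0)=1$ is a Christoffel function, a classical object (Nevai (1986)) whose role in random least squares is well known (Cohen, Davenport & Leviatan (2013)). Two recent papers are close to ours in method. Bertin & Klutchnikoff (2026) use a Christoffel function in place of a smallest eigenvalue in local polynomial density estimation, with constants that may depend on the degree. Jirak, Kneip, Meister & Pahl (2025), in local polynomial regression on functional covariates, also normalise polynomials at the origin and factorise them. What we add is the even minorant, and the short derivation of HR's theorems that it permits.

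Section 2 fixes notation, section 3 states the theorems and compares the proofs, and section 4 concludes. The appendices contain the complete proofs.

## 2. Methodology

2.1. **Model.** We observe $Y_i=g(X_i)+\epsilon_i$ for $1\le i\le n$. The $X_i$ form a random sample from a density $f_X$ supported on a compact interval $\mathcal I$. The errors are centred, independent and identically distributed, and independent of the design.

2.2. **Function estimation.** Let $K$ be a kernel, $h$ a bandwidth, and $\mathcal P_p$ the space of real polynomials of degree at most $p$. Given $x\in\mathcal I$, write $u_i=(x-X_i)/h$. The estimator is $\hat g(x)=\hat q(0)$, where $\hat q$ minimises
$$\sum_{i=1}^n\{Y_i-q(u_i)\}^2K(u_i) \tag{2.1}$$
over $q\in\mathcal P_p$. We shall see that, with probability tending to 1, all the minimisers we need are unique.

2.3. **Cross-validation.** With $\hat g_{-i}$ denoting the estimator computed without the $i$th observation, put
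$$\mathrm{CV}(h,p)=\frac1n\sum_{i=1}^n\{Y_i-\hat g_{-i}(X_i)\}^2,\qquad \mathrm{ASE}(h,p)=\frac1n\sum_{i=1}^n\{\hat g(X_i)-g(X_i)\}^2 .$$

## 3. Theoretical Properties

3.1. **Regularity conditions.** Let $\kappa_{2r}=\int u^{2r}K(u)\,du$, and let $\mathrm{ev}_r$ be the least eigenvalue of the Hankel matrix $M_r=(\int u^{j+k}K(u)\,du)_{0\le j,k\le r}$. Below, $B_1,\dots,B_7$ are positive constants. We assume the following.

**(3.1)** $K$ is a bounded, symmetric probability density, of bounded variation on bounded intervals.

**(3.2)** Either (a) $K$ vanishes outside $[-1,1]$ and $\mathrm{ev}_r\ge B_1r^{-B_2}e^{-B_3r}$ for all integers $r\ge1$; or (b) $\kappa_{2r}\le B_4(2B_5r)^r$ for all integers $r\ge1$.

**(3.3)** $\sup_{\mathcal I}|g^{(j)}|\le B_6B_7^j$ for all $j\ge0$.

**(3.4)** $f_X$ is bounded away from zero and infinity on $\mathcal I$, and $E(\epsilon_1^2)<\infty$.

These are weakened forms of HR's conditions (3.14)–(3.16). HR require a bounded derivative on the support of $K$, which they apply as a Lipschitz bound. Condition (3.1) covers this and also permits jumps, such as those of the uniform kernel. In case (a) they assume that $|u|^rK(u)\le B_1$ for every $r$, which forces $K$ to vanish outside $[-1,1]$. Their other conditions on $K$, and the differentiability of $f_X$, are not needed. Like HR, we do not require $K$ to be positive near the origin.

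3.2. **Properties of average, integrated and pointwise squared error.** We write $a_n\sim b_n$ if $a_n/b_n\to1$, and $a_n\asymp b_n$ if the ratio stays between two positive constants.

**Theorem 3.1.** *Suppose (3.1)–(3.4) hold. Let $w$ be bounded and nonnegative, and let $x\in\mathcal I$. Then*
$$\frac1n\sum_{i=1}^n\{\hat g(X_i)-g(X_i)\}^2w(X_i),\qquad \int_{\mathcal I}(\hat g-g)^2w,\qquad \{\hat g(x)-g(x)\}^2 \tag{3.5}$$
*are all $O_p(d_n)$ in each of the following cases.*

*(a) Condition (3.2)(a) holds, $s\ge0$ is fixed, $p\sim\frac12\{(\log n)/B_3\}^{1/2}$, $h^{2p+3}\asymp n^{-1}p^{s+2}\{p/(eB_7)\}^{2p}$, and*
$$d_n=n^{-1}\exp\big[2(B_3\log n)^{1/2}\{1+o(1)\}\big].$$

*(b) Condition (3.2)(b) holds, $p\sim(\log n/\log\log n)^{1/2}$, $h^{2p+3}\asymp n^{-1}(eB_7)^{-2p}p^{p+1}$, and*
$$d_n=n^{-1}\exp\big[\tfrac12(\log n\cdot\log\log n)^{1/2}\{1+o(1)\}\big].$$

The bandwidth in (a) is HR's (3.17) after cancelling $e^{2pB_3}$, and the rate is theirs. In (b) HR have 1 in place of $\frac12$, so their statement follows from this one.

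3.3. **Properties of cross-validation.** For an integer $s\ge0$, let $K_s$ be the density proportional to $(1-u^2)^s$ on $[-1,1]$. Fix $\eta_1,\eta_2,\eta_3\in(0,1)$ and $\eta_4\in(0,\frac23)$. As in HR, $\mathcal S_0$ consists of the pairs $(h,p)$ with $p\le\eta_1^{-1}(\log n)^{1-\eta_2}$ and
$$\eta_1\max\big\{n^{-1}p^{1/2}e^{(1+\sqrt2)p},\,n^{\eta_4-2/3}\big\}\le h\le\eta_1^{-1}(\log n)^{-4-\eta_3}e^{-2(1+\sqrt2)p}. \tag{3.6}$$

**Theorem 3.2.** *Suppose (3.3) and (3.4) hold, $K=K_s$, and the errors are essentially bounded. Then, uniformly over $\mathcal S_0$,*
$$\mathrm{CV}(h,p)=\big\{1+O_p\big(h^{1/2}n^{-\eta_4}\big)\big\}\,\mathrm{ASE}(h,p)+\frac1n\sum_{i=1}^n\epsilon_i^2+o_p\big\{(nh)^{-1}+h^{2(p+1)}\big\}.$$

This is HR's Theorem 3.2, with their unspecified exponent $\eta$ taken to be $\eta_4$.

3.4. **Relationship to the original proofs.** For Theorem 3.1, HR bound moments of every order for each entry of the local moment matrix. They then take a union bound over a lattice of points $x$, interpolate between lattice points, and perturb the smallest eigenvalue, with separate estimates for the two classes of kernels. Lemma A.1 replaces all of this. Its only probabilistic input is a count of design points in short cells, and the resulting event serves for every $x$, $h$ and $p$ at once.

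The lemma also deals with the boundary. HR's (B.15) compares the expected moment matrix with $f_X(x)M_p$ throughout $\mathcal I$. That comparison fails at an endpoint, where the $(0,0)$ entry tends to $\frac12f_X(x)$. Our argument uses observations on only one side of $x$, so endpoints need no special treatment.

For Theorem 3.2 we keep HR's standard decomposition of $\mathrm{CV}$. The exact deletion identity of Craven & Wahba (1979) replaces their perturbation of matrix inverses. One application of Bonami's (1970) moment inequality replaces their nested martingale estimates. Asymptotics for Hankel eigenvalues are not used.

## 4. Concluding Remarks

In both theorems, the cost of a high degree is governed by a single number, the constant $\delta$ in (A.2) below. It controls the variance, the bias and the effect of deleting an observation. For Theorem 3.1 the proof uses only that, given the design, the errors are independent and centred with uniformly bounded variances. For Theorem 3.2 it uses in addition that they are uniformly bounded. Heteroscedastic errors of these kinds therefore require no change.

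## Appendix A. A Lower Bound for Weighted Sums of Squares

In the appendices $n$ is sufficiently large, and $c$ and $C$ are positive constants that may change from line to line. They do not depend on $n$, $h$, $p$, $x$, the data, or the polynomial under consideration.

Fix $R>0$ with $\int_0^RK>0$, taking $R=1$ if $K$ vanishes outside $[-1,1]$. Consider polynomials of the form
$$Q(u)=\prod_{j=1}^p\frac{t_j^2-u^2}{1+t_j^2},\qquad t_1,\dots,t_p\in(0,1], \tag{A.1}$$
and let $\omega_p$ be the infimum of $\int_0^1Q(u)^2K(Ru)\,du$ over all such $Q$. The coefficients of $1,u^2,\dots,u^{2p}$ in $Q$ alternate in sign, so their absolute values sum to $Q(\sqrt{-1})=1$. Hence, on $[0,1]$, both $|Q|$ and the total variation of $Q$ are at most 1.

**Lemma A.1.** *Suppose (3.1) and (3.4) hold.*

*(i) We have $\omega_p\ge ce^{-Cp}$, and $\omega_p\ge ce^{-9p/2}$ if $K=K_s$. If $K$ vanishes outside $[-1,1]$ then $\omega_p\ge\mathrm{ev}_{2p}/(2p+2)$.*

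*(ii) Let $p_n=o(\log n)$. There is an event $\mathcal E$, determined by the design and with $P(\mathcal E)\to1$, on which*
$$q(0)^2\le\delta\sum_{i=1}^nq(u_i)^2K(u_i),\qquad\text{where}\quad\delta=\frac{C}{nh\,\omega_p}, \tag{A.2}$$
*for all $x\in\mathcal I$, $p\le p_n$, $q\in\mathcal P_p$ and $n^{-2/3}\le h\le|\mathcal I|/(2R)$.*

**Step 1: Bounds for $\omega_p$.** The coefficient vector $v$ of $Q$ has $p+1$ nonzero entries with absolute sum 1, so $\|v\|^2\ge1/(p+1)$. If $K$ vanishes outside $[-1,1]$ then, since $Q$ and $K$ are even,
$$\int_0^1Q^2K=\tfrac12v^{\mathrm T}M_{2p}v\ge\frac{\mathrm{ev}_{2p}}{2p+2}.$$

For the other two bounds, note that for $0<t\le1$,
$$\int_0^1\log|t^2-u^2|\,du+2=(1+t)\log(1+t)+(1-t)\log(1-t)\ge t^2\ge\log(1+t^2).$$
Thus $\int_0^1\log Q^2\ge-4p$. Choose a set $A\subseteq[0,1]$ of positive measure $|A|$ on which $K(Ru)\ge c$. Since $\log Q^2\le0$ on $[0,1]$, Jensen's inequality gives
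$$\int_0^1Q(u)^2K(Ru)\,du\ge c|A|\exp\Big(\frac1{|A|}\int_A\log Q^2\Big)\ge c|A|\,e^{-4p/|A|}.$$
When $K=K_s$ we may take $A=[0,\frac89]$. This proves (i).

**Step 2: The even minorant.** In proving (A.2) we may assume $q(0)=1$. Then $q(Ru)=\prod_{j=1}^p(1-z_ju)$ for complex numbers $z_j$, some possibly zero. Put $t_j=1/\max(1,\operatorname{Re}z_j)$. For $0\le u\le1$,
$$|1-z_ju|\ge|1-u\operatorname{Re}z_j|\ge\Big|1-\frac u{t_j}\Big|=\frac{|t_j^2-u^2|}{t_j^2+t_ju}\ge\frac{|t_j^2-u^2|}{1+t_j^2}.$$
Multiplying over $j$, we obtain a polynomial $Q$ of the form (A.1) with
$$|q(Ru)|\ge|Q(u)|,\qquad0\le u\le1. \tag{A.3}$$

**Step 3: Passage to the sample.** Divide $\mathcal I$ into $\lceil n^{3/4}\rceil$ cells $J$ of equal length $\ell$. Let $\mathcal E$ be the event that the $X_i$ are distinct and that every cell contains between half and twice its expected number of them. By Chernoff's bound, a binomial variable with mean $\mu$ lies outside $[\mu/2,2\mu]$ with probability at most $2e^{-\mu/8}$. Here $\mu\asymp n\ell\asymp n^{1/4}$, so $P(\mathcal E)\to1$.

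On $\mathcal E$, any function $\phi\ge0$ with total variation $V(\phi)$ satisfies
$$\sum_i\phi(X_i)\ge cn\ell\sum_J\inf_J\phi\ge cn\Big\{\int_{\mathcal I}\phi-\ell\,V(\phi)\Big\}, \tag{A.4}$$
because the oscillations of $\phi$ over the cells sum to at most $V(\phi)$. This is a one-sided analogue of Koksma's inequality (Kuipers & Niederreiter (1974, chapter 2)).

One of $[x-Rh,x]$ and $[x,x+Rh]$ lies in $\mathcal I$. Since $K$ is even we may, by reflection, suppose it is the first. Take
$$\phi(y)=Q\Big(\frac{x-y}{Rh}\Big)^2K\Big(\frac{x-y}h\Big)$$
on that interval, and $\phi=0$ elsewhere. Then $\int_{\mathcal I}\phi\ge Rh\omega_p$. Also $V(\phi)\le C$, by (3.1) and the bounds noted below (A.1). By (A.3) and (A.4),
$$\sum_iq(u_i)^2K(u_i)\ge\sum_i\phi(X_i)\ge cn(Rh\omega_p-C\ell).$$
Part (i) gives $h\omega_p\ge n^{-2/3-o(1)}$, whereas $\ell=O(n^{-3/4})$. The right-hand side is therefore at least $cnh\omega_p$, which proves (ii). ∎

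## Appendix B. Proof of Theorem 3.1

**Step 1: Variance and bias.** Work on $\mathcal E$, with $(h,p)$ as in Lemma A.1(ii). Taking $q=1$ in (A.2) shows that at least $c/\delta\ge n^{1/3-o(1)}$ distinct design points have positive weight. Hence
$$\langle q_1,q_2\rangle=\sum_iq_1(u_i)q_2(u_i)K(u_i)$$
is an inner product on $\mathcal P_p$. For the same reason (2.1) has a unique minimiser, even after one observation is deleted.

Let $k\in\mathcal P_p$ represent evaluation at the origin, so that $\langle k,q\rangle=q(0)$ for all $q\in\mathcal P_p$. Then $k(0)=\langle k,k\rangle$, and (A.2) with $q=k$ gives $\langle k,k\rangle\le\delta$. By the normal equations for (2.1),
$$\hat g(x)=\langle k,\hat q\rangle=\sum_iW_i(x)Y_i,\qquad W_i(x)=k(u_i)K(u_i).$$

These weights reproduce polynomials of degree $p$. The conditional bias $b(x)=\sum_iW_i(x)g(X_i)-g(x)$ therefore equals $\sum_iW_i(x)r_i$, where $r_i$ is the remainder at $X_i$ in the Taylor expansion of $g$, of degree $p$, about $x$. By (3.3),
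$$|r_i|\le\beta|u_i|^{p+1},\qquad\beta=B_6(B_7h)^{p+1}/(p+1)!\,.$$
The bound $\langle k,k\rangle\le\delta$ and the Cauchy–Schwarz inequality now give
$$\sum_iW_i(x)^2\le\delta\sup K,\qquad b(x)^2\le\delta\beta^2\sum_iu_i^{2p+2}K(u_i). \tag{B.1}$$

**Step 2: Mean squared error.** Each term in the last sum has expectation at most $Ch\kappa_{2p+2}$. This remains true when $x=X_j$, since the $j$th term then vanishes and the other design points are independent of $X_j$. Thus, whether $x$ is fixed or equals $X_j$,
$$E\big[\{\hat g(x)-g(x)\}^2\,1_{\mathcal E}\big]\le Cd,\qquad d=\frac{1+nh\beta^2\kappa_{2p+2}}{nh\,\omega_p}.$$
Averaging over $j$, or integrating over $x$, and applying Markov's inequality, we find that all three quantities in (3.5) are $O_p(d)$.

**Step 3: Conclusion.** In both parts of the theorem,
$$\log(1/h)=\frac{\log n}{2p+3}+O(\log p)\sim\frac{\log n}{2p},$$
so $(h,p)$ lies in the range of Lemma A.1(ii). Since $(p+1)!\ge(p/e)^p$, we also have $nh\beta^2\le Cnh^{2p+3}(eB_7/p)^{2p}$.

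In case (a), $nh\beta^2\le Cp^{s+2}$ and $\kappa_{2p+2}\le1$, while Lemma A.1(i) gives $\omega_p^{-1}\le Cp^{B_2+1}e^{2B_3p}$. Hence
$$\log(nd)\le\log(1/h)+2B_3p+O(\log p)\sim2(B_3\log n)^{1/2}.$$

In case (b), $nh\beta^2\le Cp^{1-p}$, $\kappa_{2p+2}\le p^pe^{Cp}$ and $\omega_p^{-1}\le Ce^{Cp}$. Hence
$$\log(nd)\le\log(1/h)+O(p)\sim\tfrac12(\log n\cdot\log\log n)^{1/2}.$$
These are the stated rates. ∎

## Appendix C. Proof of Theorem 3.2

We condition on a design in $\mathcal E$. All bounds are uniform over such designs and over $(h,p)\in\mathcal S_0$. Put
$$\rho=(nh)^{-1}+h^{2p+2},\qquad\theta=h^{1/2}n^{-\eta_4},\qquad\gamma=e^{9p/2}.$$
Since $\frac92<2(1+\sqrt2)$, the definition of $\mathcal S_0$ implies
$$\gamma=n^{o(1)},\qquad\gamma h\le C(\log n)^{-4},\qquad nh\theta\ge cn^{\eta_4/2}. \tag{C.1}$$

Lemma A.1 and Step 1 of Appendix B apply, with $\delta\le C\gamma/(nh)\to0$. On $\mathcal E$ at most $Cnh$ design points lie within $h$ of any $x$, and $\beta\le Ch^{p+1}$. Write $H_{ij}=W_j(X_i)$. From (B.1), and the identity $H_{ii}=k(0)K(0)$ at $x=X_i$, we obtain
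$$b(X_i)^2+\sum_jH_{ij}^2\le C\gamma\rho,\qquad0\le H_{ii}\le C\delta\le\tfrac12. \tag{C.2}$$

**Step 1: Deleting an observation.** Let $\Delta_i=\hat g(X_i)-g(X_i)$ and $D_i=\hat g_{-i}(X_i)-g(X_i)$, so that
$$\mathrm{CV}(h,p)=\frac1n\sum_iD_i^2-\frac2n\sum_i\epsilon_iD_i+\frac1n\sum_i\epsilon_i^2. \tag{C.3}$$
At $x=X_i$, the leave-one-out polynomial also minimises (2.1) when $Y_i$ is replaced by $\hat g_{-i}(X_i)$. Therefore $D_i=\Delta_i+H_{ii}(D_i-\epsilon_i)$, that is,
$$D_i=\frac{\Delta_i-H_{ii}\epsilon_i}{1-H_{ii}}=\frac{b(X_i)+\sum_{j\ne i}H_{ij}\epsilon_j}{1-H_{ii}}. \tag{C.4}$$
As the errors are bounded, $(D_i-\Delta_i)^2\le C\delta^2(\Delta_i^2+1)$. Consequently
$$|D_i^2-\Delta_i^2|\le\theta\Delta_i^2+(1+\theta^{-1})(D_i-\Delta_i)^2\le\theta\Delta_i^2+C\theta^{-1}\delta^2(\Delta_i^2+1).$$
By (C.1), $nh\,\theta^{-1}\delta^2\le C\gamma^2/(nh\theta)\to0$ and $(nh)^{-1}\le\theta$. Hence
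$$\Big|\frac1n\sum_iD_i^2-\mathrm{ASE}(h,p)\Big|\le2\theta\,\mathrm{ASE}(h,p)+o\{(nh)^{-1}\}. \tag{C.5}$$

**Step 2: The cross-product term for one pair $(h,p)$.** By (C.4), $\sum_i\epsilon_iD_i$ equals
$$T_a(\epsilon)=\sum_ia_i\epsilon_i+\sum_{i\ne j}a_{ij}\epsilon_i\epsilon_j,\qquad a_i=\frac{b(X_i)}{1-H_{ii}},\quad a_{ij}=\frac{H_{ij}}{1-H_{ii}}.$$
Let $a=a(h,p)$ be the vector of these $n^2$ coefficients, with Euclidean norm $\|a\|$. By (C.2), the inequality $1\le nh\rho$, and (C.1),
$$\|a\|^2\le Cn\gamma\rho\le Cn^2\rho^2\gamma h\le Cn^2\rho^2(\log n)^{-4}. \tag{C.6}$$

Bonami's inequality states that $\|F\|_r\le(r-1)\|F\|_2$ for $r\ge2$, whenever $F$ is a multilinear polynomial of degree at most 2 in independent uniform random signs (O'Donnell (2014, Theorem 9.21)). Here $\|F\|_r=(E|F|^r)^{1/r}$.

A standard randomisation transfers this to our errors. Suppose $|\epsilon_i|\le L$. Given $\epsilon$, draw independent signs $\xi_i$ with means $\epsilon_i/L$. Unconditionally the $\xi_i$ are independent and uniform, and multilinearity gives $T_a(\epsilon)=E\{T_a(L\xi)\mid\epsilon\}$. By Jensen's and Bonami's inequalities,
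$$\|T_a(\epsilon)\|_r\le\|T_a(L\xi)\|_r\le Cr\|a\|.$$
Markov's inequality with $r=\log n$ now gives, after enlarging $C$ by the factor $e^9$,
$$P\{|T_a(\epsilon)|>C\|a\|\log n\}\le n^{-9}. \tag{C.7}$$

**Step 3: Uniformity and conclusion.** Fix $p$, and cut the range of $h$ at the distances $|X_i-X_j|$. This leaves at most $n^2$ open intervals. On each of them, every weight $K_s\{(X_i-X_j)/h\}$ is a polynomial in $1/h$ of degree at most $2s$.

If the fit at $X_i$ is written in powers of $X_i-X_j$, then $h$ enters the normal equations only through these weights. By Cramer's rule, $H_{ij}$ is a ratio of polynomials in $1/h$ of degree at most $2s(p+1)$, with a nonvanishing denominator that does not depend on $j$. Each coordinate of $a$ is therefore also such a ratio. On each interval it is continuous, and either is constant or takes each value at most $2s(p+1)$ times.

By (C.6) the coordinates lie in $[-n,n]$. Cut again wherever a nonconstant coordinate equals a multiple of $n^{-2}$. Counting the cut points as pieces, and summing over $p$, we have divided $\mathcal S_0$ into $O(n^2\cdot n^2\cdot n^3\log^2n)=o(n^8)$ pieces. Within a piece each coordinate of $a$ varies by at most $n^{-2}$. Hence $\|a\|$ varies by at most $n^{-1}$, and $T_a(\epsilon)$ by at most $C$.

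The pieces depend only on the design, so we may apply (C.7) at one point of each. With conditional probability at least $1-n^{-1}$ we then have, throughout $\mathcal S_0$,
$$\frac1n\Big|\sum_i\epsilon_iD_i\Big|\le\frac{C(\|a\|\log n+1)}n\le C\rho\Big(\frac1{\log n}+h\Big)=o(\rho),$$
where the second inequality uses (C.6). Since $P(\mathcal E)\to1$, this bound, (C.3) and (C.5) prove Theorem 3.2. ∎
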